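\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\Cl}{Cl}

\title{Solving and Explaining Deterministic MDPs\\ Exactly in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that solves a discounted deterministic Markov Decision Process (MDP) with $m$ state-action pairs exactly in $m^{1+o(1)}$ expected arithmetic operations. The transition graph, the real rewards and the discount factor are arbitrary, and the algorithm is strongly polynomial. The best previous strongly polynomial bound was $O(mn)$ for $n$ states. From the solution one can read off, in constant time per query, which cycle an initial state leads to, whether a reward is collected never, once or forever, and how much it contributes to the value. We also obtain discounted all-pairs shortest paths in $mn^{1+o(1)}$ expected time, which answers a question of Madani, Thorup and Zwick up to a factor $n^{o(1)}$.
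\end{abstract}

\section{Introduction}

A Markov Decision Process (MDP) models an agent that moves between states by choosing actions and earns a reward for each choice. The MDP is deterministic if the action determines the next state. It is then a directed graph with $n$ states and $m$ edges, one edge for each state-action pair, in which every state has an outgoing edge. Edge $e$ has a real reward $r_e$, and a walk $e_0e_1\cdots$ earns $\sum_i\gamma^ir_{e_i}$ for a discount factor $\gamma\in(0,1)$. To solve the MDP is to find the optimal value function $V^*$ and a policy $\pi^*$ that attains it from every state.

Value iteration \cite{bellman} converges to $V^*$, but slowly when $\gamma$ is close to $1$. Bertram, Yang and Wei \cite{exact} and Bertram and Wei \cite{memoryless} use the graph structure to obtain exact solutions in time independent of $\gamma$. Bertram and Wei \cite{explainable} then explain the optimal policy by the cycle it leads to and the rewards it collects on the way. These methods assume positive state rewards and a strongly connected environment, and they are fast only when there are few rewards. For general deterministic MDPs, the best strongly polynomial bound has been the $O(mn)$ of Madani, Thorup and Zwick \cite{mtz}.

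This paper removes the restrictions and brings the running time close to the size of the input. For every graph, all real rewards and every discount factor, we show how to:
\begin{enumerate}
\item compute $V^*$ and $\pi^*$ exactly in $m^{1+o(1)}$ expected time (Theorem~\ref{main});
\item compute discounted shortest paths between all pairs of states in $mn^{1+o(1)}$ expected time (Theorem~\ref{apsp});
\item answer the explanation queries of \cite{explainable} in constant time each (Theorem~\ref{explain}).
\end{enumerate}
As in \cite{mtz}, an arithmetic operation or comparison takes unit time. No floor function on the reals is used, and on rational input all numbers have polynomial length. The output is always correct, and randomness affects only the running time.

\section{Related Work}

The fastest strongly polynomial algorithms for deterministic MDPs are those of \cite{mtz} and, when each edge has its own discount factor, of Karczmarz \cite{karczmarz}; see \cite{gst} for a recent account. The simplex method is strongly polynomial on these problems \cite{postye}, while Howard's policy iteration can take exponentially many steps \cite{zhongye}. The algorithm of \cite{jkls} solves the associated linear program to accuracy $\delta$ in time $\Ot((m+n^{1.5})\operatorname{polylog}(W/\delta))$, where $W$ bounds the data. This does not give a fast exact algorithm, since two policies can differ in value by about $\gamma^n$. For undiscounted shortest paths with negative weights, near-linear time is known for integer weights \cite{bnw}. For real weights, Fineman \cite{fineman} broke the $O(mn)$ bound, and Hair, Li, Li and Zhang \cite{hllz} reached $m^{1+o(1)}$.

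Several of our tools have earlier sources. Using an approximate solution to set constraints aside goes back to Tardos \cite{tardos} and, for MDPs, to Ye \cite{ye}. Recursing on the components of a low-diameter decomposition comes from \cite{bnw}. Our sweeps alternate Dijkstra and Bellman--Ford steps as in \cite{di}, and play a role similar to the path covers of \cite{hjs}. Section~\ref{cycle} is a parametric search in the spirit of Megiddo \cite{megiddo}. It uses the random clustering of \cite{ckr}, least elements in a random order as in \cite{cohen}, and Ta-Shma's proof \cite{tashma} of the Isolation Lemma \cite{mvv}.

We know of no published strongly polynomial algorithm for discounted deterministic MDPs that improves on $O(mn)$.

\section{Review of Key Concepts}

Put $\kappa=1-\gamma$. Every edge $e$ of the MDP has \emph{duration} $|e|=1$. Some auxiliary graphs will also have edges of duration $0$. Let $f_e(z)=r_e+\gamma^{|e|}z$. For a walk $W=e_1\cdots e_k$, let $f_W=f_{e_1}\circ\cdots\circ f_{e_k}$, and let $|W|$ be its total duration.

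The \emph{slack} of $e=(u,v)$ under a vector $x$ is $\sigma_x(e)=x_u-f_e(x_v)$. We say that $x$ is \emph{feasible} on a set of edges if their slacks are nonnegative. If $W$ leads from $u$ to $v$, then
\begin{equation}\label{telescope}
x_u-f_W(x_v)=\sum_{i=1}^k\gamma^{|e_1\cdots e_{i-1}|}\sigma_x(e_i).
\end{equation}

Adding a constant to all rewards does not change the optimal policies, so we assume that the rewards of the MDP are nonnegative. Every subproblem will be a subset $E$ of its edges. When $E$ is under discussion, $m=|E|$, and $n\le2m$ counts the states incident to $E$. Let $V^E$ be the optimal value function when only $E$ is available, where a state with no outgoing edge has value $0$. It is the least nonnegative vector feasible on $E$, so it is monotone in $E$. We write $V$ when $E$ is clear.

\begin{definition}
A \emph{lower bound} for $E$ is a vector $x$ with $0\le x\le V^E$. Its \emph{violation} $\viol(x)$ is the least $\eta\ge0$ such that $\sigma_x(e)\ge-\eta$ for all $e\in E$.
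\end{definition}

Both $V$ and $x+\viol(x)/\kappa$ are feasible, so every lower bound satisfies
\begin{equation}\label{error}
\viol(x)\le\|V-x\|_\infty\le\viol(x)/\kappa.
\end{equation}
For a simple cycle $C$ of the MDP and any vectors $x,x'$,
\begin{equation}\label{cyclesum}
\sum_{e\in C}\sigma_{x'}(e)=\sum_{e\in C}\sigma_x(e)+\kappa\sum_{v\in C}(x'_v-x_v).
\end{equation}
The \emph{Bellman update} $(\mathcal Ux)_u=\max\{x_u,\max_{e=(u,v)\in E}f_e(x_v)\}$ maps lower bounds to lower bounds and multiplies the violation by at most $\gamma$.

As in Johnson's reweighting \cite{johnson}, a feasible vector lets us run Dijkstra's algorithm.

\begin{lemma}\label{closure}
Suppose we are given a vector $y$ that is feasible on every edge lying on a cycle of $E'$, and a vector $z\ge y$. Then the least vector $x\ge z$ feasible on $E'$, called the \emph{closure} $\Cl_{E'}(z)$, can be computed in near-linear time. From every vertex, a simple path of edges with $\sigma_x=0$ leads to a vertex $w$ with $x_w=z_w$. Edges of duration $0$ are allowed.
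\end{lemma}

\begin{proof}
Start with $x=z$. To relax $e=(u,v)$ is to set $x_u:=\max\{x_u,f_e(x_v)\}$. Process the strongly connected components with successors first. In each one, relax the edges leaving it. Then repeatedly scan the unscanned vertex $v$ with largest $x_v-y_v$, relaxing the edges of the component that enter $v$. Such an edge satisfies
\[
f_e(x_v)-y_u=\gamma^{|e|}(x_v-y_v)-\sigma_y(e)\le x_v-y_v,
\]
so no scanned vertex increases again, and the result is feasible. The last successful relaxations form a forest. This gives the paths, and the paths show that $x$ is least.
\end{proof}

We use two results of Bernstein, Nanongkai and Wulff-Nilsen \cite[Theorem 1.1 and Lemma 1.2]{bnw} without proof.

\begin{theorem}[\cite{bnw}]\label{bnw}
Consider a directed graph with at most $M$ vertices and at most $M$ edges.
\begin{enumerate}
\item[(a)] For integer weights of absolute value $M^{O(1)}$, a Las Vegas algorithm returns single-source shortest paths or a negative cycle in expected time $\Ot(M)$.
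\item[(b)] For weights $w\ge0$ and $\Delta>0$, one can sample an edge set $F$ in time $\Ot(M)$ with
\[
\Pr[e\in F]\le\rho\,(w_e/\Delta+M^{-2}),\qquad 1\le\rho=O(\log^2M).
\]
Any two vertices that are strongly connected after removing $F$ are within distance $\Delta$ of each other, in both directions, in the original graph.
\end{enumerate}
\end{theorem}

Part (b) is stated in \cite{bnw} for integer weights. The form above follows by padding to $M$ vertices and using the diameter bound $M^2$ with the weights $\min\{\lceil M^2w_e/\Delta\rceil,M^2+1\}$, which are found by binary search.

\section{Methodology}

We build procedures that give up on a random set of edges and return a lower bound feasible on the rest. Each procedure is used to build one that gives up less often, and the last gives up on nothing. A procedure finds an approximate solution, cuts the nearly tight edges into components of small diameter, recurses on the components, and joins the answers.

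The difficulty is that real rewards can have very many scales. One component may keep almost all the edges through scale after scale. Such a component, however, supplies the missing precision. A random state is likely to lie in it, and the best short cycle through that state determines the values at the scale where the component breaks up. We can therefore jump directly to that scale.

Section~\ref{scaling} handles approximation and joining. Sections~\ref{cycle} and~\ref{root} find the cycle, Section~\ref{core} makes the jump, and Section~\ref{solve} gives the recursion.

\subsection{Reducing the Violation}\label{scaling}

\begin{theorem}\label{halve}
Given a lower bound $x$, a lower bound with at most half its violation can be computed in expected time $\Ot(m)$, independently of $\gamma$.
\end{theorem}

\begin{proof}
Choose $M=O(m)$ with $M\ge\max\{n,m,4\rho\}$, and let $\beta=1/\lceil160\rho\rceil$. It suffices to multiply the violation by $1-\beta$ and repeat. If $\kappa\ge\beta$, a Bellman update does this. So assume $H=1/\kappa>1/\beta$, and let $L=\lceil H\rceil\le2H$.

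Measure values in units of $\viol(x)>0$. Put $w_e=\sigma_x(e)+1\ge0$ and $d^*=V-x$. By \eqref{error}, $0\le d^*\le H$. For $e=(u,v)$, feasibility of $V$ gives
\begin{equation}\label{dstar}
d^*_u\ge\gamma d^*_v-w_e+1=d^*_v-w_e+(1-d^*_v/H)\ge d^*_v-w_e.
\end{equation}

\emph{A subroutine.} Let $\tilde w_e$ be $w_e$ rounded down to a multiple of $\beta$. Suppose we are given a subgraph, start values $z$, and bonuses $b_e\in\{0,\beta,1/2\}$. Apply Theorem~\ref{bnw}(a), with an added source, to the integer weights $(2/\beta)(\min\{\tilde w_e,n\}-b_e)$. If there is a negative cycle, the subroutine \emph{fails}. A negative simple cycle has no edge with $\tilde w_e\ge n$, so failure implies a cycle with $\sum(b_e-\tilde w_e)>0$. Otherwise the distances give valid Johnson potentials for the weights $w-b$. Dijkstra's algorithm then returns the least $d\ge z$ with $d_u\ge d_v-w_e+b_e$ on the subgraph.

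\emph{Marking.} Call a state \emph{cheap} if it starts a walk of $L$ edges with $w$-weight at most $2\beta L$. We find a set $Y$ on which $d^*\ge\beta H$, and which contains all cheap states with probability at least $1/2$.

Sample $F$ by Theorem~\ref{bnw}(b) with $\Delta=H/10$. We define a vector $a$ on the strongly connected components $X$ of $E\setminus F$, with successors first. The start value of $u\in X$ is the maximum of $0$ and of $a_v-w_e+1/2$ over the edges $e=(u,v)\notin F$ leaving $X$. Run the subroutine inside $X$ with all bonuses $1/2$. If it fails, put $a=H/10$ on $X$. If it returns $d$, put $a=\min\{H/10,d\}$ on $X$.

We claim that $a\le d^*$, by induction over the components. This is clear on $X$ if $d^*\ge H/10$ throughout $X$. Otherwise \eqref{dstar} and the diameter bound give $d^*<H/5$ throughout $X$. Then $d^*_u\ge d^*_v-w_e+4/5$ inside $X$, so the subroutine does not fail. For an edge leaving $X$ we have $a_v-w_e+1/2\le\gamma a_v-w_e+1\le d^*_u$. Thus $d^*$ satisfies all constraints of the subroutine, and $a\le d\le d^*$ on $X$.

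Every edge outside $F$ satisfies $a_u\ge\min\{H/10,a_v-w_e+1/2\}$. Fix a walk showing that $u$ is cheap. Its weight is at most $4\beta H\le H/40$, and it meets $F$ with probability at most $40\rho\beta+\rho/M\le1/2$. If it avoids $F$, then $a_u\ge\min\{H/10,L/2\}-H/40\ge\beta H$. So we repeat the construction $O(\log M)$ times and let $Y$ contain the states that ever have $a_u\ge\beta H$.

\emph{Raising.} Run the subroutine on $E$ with start value $\beta H$ on $Y$ and $0$ elsewhere. Give bonus $\beta$ to the edges whose tail is outside $Y$, and bonus $0$ to the others. Accept if it returns $d\le H/2$, and otherwise start again.

Suppose $Y$ contains every cheap state. Read any walk from its start. An edge with tail in $Y$ has $b_e-\tilde w_e\le0$. At a tail outside $Y$, take the next $L$ edges as a block. A complete block has $w$-weight above $2\beta L$, so its sum of $b_e-\tilde w_e$ is at most $0$. Only the last block can be incomplete, so the sum over the walk is at most $\beta L$. Hence the subroutine does not fail, $d\le\beta H+\beta L\le H/2$, and we accept.

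Now let $d$ be any accepted vector. The start values are at most $d^*$. On an edge of the shortest path forest with $d_v\le d^*_v$, the bound $d_v\le H/2$ gives
\[
d_u=d_v-w_e+b_e\le\gamma d_v-w_e+1\le d^*_u.
\]
So $x+d$ is a lower bound. For $u\notin Y$, every edge $(u,v)$ has $d_u\ge\gamma d_v-w_e+\beta$ because of its bonus. For $u\in Y$ the same holds, since $\gamma d_v-w_e\le\gamma(d_v-w_e)\le\gamma d_u\le d_u-\beta$. Therefore $\sigma_{x+d}\ge\beta-1$ on every edge.
\end{proof}

For a lower bound $x$, define its \emph{nearly tight} edges by
\[
T(x)=\{e\in E:\sigma_x(e)\le2n^2\viol(x)\}.
\]
The next lemma shows that exact work is needed only on their cycles.

\begin{lemma}\label{glue}
Let $x,y$ be lower bounds and let $F\subseteq E$. If $y$ is feasible on every edge lying on a cycle of $T(x)\setminus F$, then a lower bound feasible on $E\setminus F$ can be computed in time $\Ot(m)$.
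\end{lemma}

\begin{proof}
Let $\eta=\viol(x)$. With the rewards $r_e-\eta$, the vector $x$ is feasible on $E$. Let $z$ be the closure of $\max\{x,y\}$ on $E$ for these rewards. Then $z\le V$, and $\sigma_z\ge-\eta$ for the original rewards.

Let $T'=\{e\in E\setminus F:\sigma_z(e)\le n\eta\}$. On a simple cycle of $T'$, equation \eqref{cyclesum} and $z\ge x$ give $\sum\sigma_x\le\sum\sigma_z\le n^2\eta$. Each term is at least $-\eta$, so the cycle lies in $T(x)\setminus F$. We can therefore use $y$ in Lemma~\ref{closure} to compute $z'=\Cl_{T'}(z)\le V$. The simple paths of that lemma and \eqref{telescope} give $z\le z'\le z+n\eta$. Hence $z'$ is also feasible on the edges with $\sigma_z>n\eta$.
\end{proof}

\subsection{Identifying the Best Cycle}\label{cycle}

A cycle through a given state becomes a path when that state is split into a source and a sink. We solve the resulting one-parameter problem exactly.

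\begin{definition}
A \emph{network} of size $M$ is a directed graph with at most $M$ vertices and at most $M$ edges, real rewards, durations in $\{0,1\}$, a source $s$, and a sink $t$ with no outgoing edge. Every cycle and every $s$--$t$ path has positive duration. The network comes with a feasible vector $y$ such that $y_s>y_t$ and every vertex has a path to $t$ with $\sigma_y=0$.
\end{definition}

For $\lambda\ge y_t$, let $x(\lambda)$ be the closure of $y$ with its entry at $t$ raised to $\lambda$. By Lemma~\ref{closure}, it can be computed in time $\Ot(M)$, and $x_v(\lambda)$ is the maximum of $f_P(\lambda)$ over simple paths $P$ from $v$ to $t$. The slopes of these functions are powers of $\gamma$, and $|\gamma^i-\gamma^j|\le M\kappa$ for $0\le i,j\le M$. Consequently:
\begin{itemize}
\item $g(\lambda)=x_s(\lambda)-\lambda$ is piecewise linear with slopes in $[-M\kappa,-\kappa]$;
\item every slack $\sigma_{x(\lambda)}(e)$ is $M\kappa$-Lipschitz in $\lambda$.
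\end{itemize}
Our goal is the unique zero $\lambda^*>y_t$ of $g$. Put $x^*=x(\lambda^*)$, and fix a simple $s$--$t$ path $P^*$ with $f_{P^*}(\lambda^*)=\lambda^*$. The search stops as soon as it finds $\lambda^*$, and the two lemmas below describe what happens otherwise.

For a threshold $\tau\ge0$, an edge is \emph{live} if it has $\sigma_{x^*}\le\tau$ and can be reached from $s$ along such edges. The edges of $P^*$ are live at every threshold. The search starts with $\tau=\infty$, only lowers $\tau$, and always knows the current live edges exactly.

The search also keeps integer \emph{levels} $h(v)$. A live edge $e=(u,v)$ \emph{conforms} if $h(u)-h(v)=|e|$. The conforming edges form an acyclic graph. We call $a$ an \emph{ancestor} of $b$ if a conforming path, possibly empty, leads from $a$ to $b$. All such paths have duration $h(a)-h(b)$. One of them therefore has the largest $f_P$ for all arguments at once, and it can be found in time $O(M)$. Our aim is to make all of $P^*$ conform.

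\begin{definition}
A \emph{link} is either a live edge, or a pair $(a,b)$ in which $a$ is an ancestor of $b$. The duration of such a pair is $h(a)-h(b)$. A \emph{zigzag} is a walk along links, each traversed forward or backward. Its \emph{net duration} is the sum of the forward durations minus the sum of the backward durations. The \emph{ball} $B_j(v)$ is the set of endpoints of zigzags of $j$ links from $v$.
\end{definition}

Since $(v,v)$ is a link, balls grow with $j$. While the levels are fixed, lowering $\tau$ can only remove links.

\begin{lemma}\label{kill}
Given a closed zigzag of $k$ links with nonzero net duration, we can lower $\tau$ in time $\Ot(kM)$ so that one of its links disappears.
\end{lemma}

\begin{proof}
Let $\tau_0$ be the unknown least threshold at which all its links exist. For a link from $a$ to $b$, let $f_{ab}$ be the map of the edge, or of the best conforming path. By \eqref{telescope},
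\[
0\le x^*_a-f_{ab}(x^*_b)\le M\tau_0.
\]
Write the zigzag as $v_0,\dots,v_k=v_0$, with signed durations $j_0,\dots,j_{k-1}$. Reverse it if necessary so that their sum $J$ is at least $1$. Start it at a position where the partial sums are smallest, so that all partial sums become nonnegative.

Introduce one unknown $\xi_i$ per position, with $\xi_k=\xi_0$, and solve the equations $\xi_a=f_{ab}(\xi_b)$ around the zigzag. The solution is unique because $\gamma^J\ne1$. The errors $\epsilon_i=x^*_{v_i}-\xi_i$ satisfy $\epsilon_i=\gamma^{j_i}\epsilon_{i+1}+c_i$ on a forward link and $\epsilon_i=\gamma^{j_i}(\epsilon_{i+1}-c_i)$ on a backward link, where $0\le c_i\le M\tau_0$. When these equations are unrolled, each $c_i$ is multiplied by a nonnegative power of $\gamma$. Hence $(1-\gamma^J)|\epsilon_0|\le kM\tau_0$, and $|\epsilon_0|\le kM\tau_0/\kappa$.

Let $\varphi(\xi)$ be the entry at $s$ of the closure of $y$ with $y_{v_0}$ replaced by $\max\{y_{v_0},\xi\}$. It is a maximum of affine functions with slopes in $[0,1]$, so it is $1$-Lipschitz. The vertex $v_0$ is an endpoint of some link that uses an edge, so it is reachable from $s$ at threshold $\tau_0$. Therefore $\lambda^*-M\tau_0\le\varphi(x^*_{v_0})\le\lambda^*$. Compute $\hat\lambda=\varphi(\xi_0)\ge y_s$ and $\omega=|g(\hat\lambda)|$. Then
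\[
|\hat\lambda-\lambda^*|\le(k+1)M\tau_0/\kappa,\qquad\omega\le(k+1)M^2\tau_0.
\]

If $\omega=0$, we have found $\lambda^*$. Otherwise $\theta=\omega/(2(k+1)M^2)$ satisfies $0<\theta<\tau_0$. We know that $|\hat\lambda-\lambda^*|\le\omega/\kappa$. So $O(\log(kM))$ bisection steps on $g$ locate $\lambda^*$ to within $\theta/(10M^2\kappa)$, and this estimates every slack under $x^*$ to within $\theta/(10M)$. There are at most $M$ estimates. By sorting them we find $\tau\in[0,\theta]$ at distance more than $\theta/(10M)$ from all of them. The live edges at this threshold are then known exactly, and $\tau<\tau_0$.
\end{proof}

A \emph{trial} of radius $\ell$ draws a uniformly random order of the vertices. The \emph{owner} of $v$ is the first vertex of $B_\ell(v)$ at the start of the trial, and it stays fixed during the trial. A \emph{route} of $v$ is a zigzag of $\ell$ currently existing links from $v$ to its owner. A \emph{conflict} is an ordered pair of routes of one vertex with different net durations. The trial lowers $\tau$, with the levels fixed, until no conflict remains.

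\begin{lemma}\label{trial}
A trial of radius $\ell=\log^{O(1)}M$ can be carried out in expected time $\Ot(M)$.
\end{lemma}

\begin{proof}
Describe each link of a conflict by a \emph{token}. The token records which of the two routes contains the link, its position and its direction. It also records the edge if the link is an edge, and the vertex where the step starts if the link is a pair. There are $O(\ell M)$ tokens. Since owners are fixed, a conflict is determined by its set of $k=2\ell$ tokens.

In each round, give the tokens fresh independent weights with $\Pr[\text{weight}=i]=(1-\chi)\chi^i$ for $i\ge0$, where $\chi=1-1/(4k)$. Find a conflict of largest total weight. Its two routes form a closed zigzag with nonzero net duration, to which we apply Lemma~\ref{kill}.

\emph{One round.} Summarize a set of zigzags with a common start as follows. Keep the endpoint that is first in the random order. Among the zigzags with that endpoint, keep a heaviest one, and a heaviest one with a different net duration if there is one. The summary of a union can be computed from the summaries of its parts, even if they overlap.

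For $j=1,\dots,\ell$, we compute at every vertex the summary of the zigzags that fill the last $j$ positions. Edge links need one pass over the edges. A pair link traversed from $v$ to $b$, in either direction, adds $h(v)-h(b)$ to the net duration, and its weight does not depend on $b$. So, after subtracting $h(b)$ from the durations stored at $b$, pair links need one pass in each direction through the acyclic conforming graph.

Do this for the weights of each of the two routes. A vertex has a route exactly when its owner is still the first vertex of its ball. In that case, if it has a conflict, a heaviest one is among the at most four pairs of stored routes. So a round takes expected time $\Ot(M)$.

\emph{Number of rounds.} In any nonempty family of $k$-element sets of tokens, the heaviest set is unique with probability at least $\chi^k\ge3/4$. Indeed, following \cite{tashma}, map each weighting to the one obtained by adding $1$ to the tokens of a chosen heaviest set. That set becomes the unique heaviest set, so the map is injective, and it multiplies probabilities by $\chi^k$.

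For a family $\mathcal C$ of conflicts, let $\Psi(\mathcal C)$ be one plus the expected largest weight, with $\Psi(\emptyset)=0$. Then $\Psi$ is monotone and is $O(k^2\log(kM))$. Let $\mathcal C$ be the current family, and let $\tau(C)$ be the least threshold at which a conflict $C$ exists. Let $\tau_1$ be a median of $\tau(C)$ for the random conflict chosen in this round, and put $\mathcal C'=\{C\in\mathcal C:\tau(C)<\tau_1\}$.

With probability at least $1/4$, the heaviest conflict is unique and lies outside $\mathcal C'$. Weights are integers, so $\Psi(\mathcal C')\le\Psi(\mathcal C)-1/4$. With probability at least $1/2$, the chosen conflict has $\tau(C)\le\tau_1$, and then only conflicts of $\mathcal C'$ survive the round. Each round thus lowers $\Psi$ by at least $1/8$ in expectation. The expected number of rounds is $O(k^2\log(kM))$.
\end{proof}

\begin{theorem}\label{param}
In a network of size $M$, the number $\lambda^*$ can be computed in expected time $\Ot(M)$.
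\end{theorem}

\begin{proof}
Set
\[
\zeta=\frac1{30(1+\ln M)},\qquad\Lambda=\left\lceil\frac{4\ln M}{\zeta}\right\rceil,\qquad R=\left\lceil\frac{\Lambda\ln M}{\zeta^2}\right\rceil.
\]
Start with $h=0$. A \emph{phase} has three steps.
\begin{enumerate}
\item Run a number of trials chosen uniformly from $\{1,\dots,R\}$. Each has an independent uniform radius $\ell\in\{2,\dots,\Lambda+1\}$.
\item After the last trial, all routes of a vertex $v$ have the same net duration $\nu(v)$. Give $v$ the \emph{label} $\nu(v)-h(v)$, or the label $0$ if it has no route.
\item Put the distinct labels in a fresh random order. Simultaneously for all $v$, add to $h(v)$ the first label that occurs on an ancestor of $v$.
\end{enumerate}
A phase takes expected time $\Ot(M)$. Suppose $k$ edges of $P^*$ do not conform at its start. We show that at most $(k+1)/10$ do not conform at its end, in expectation.

The $k$ edges split $P^*$ into $k+1$ conforming \emph{stretches}, some of which may be single vertices. Fix a stretch with last vertex $b$. In a trial of radius $\ell$, let $o$ be the first vertex of $B_{\ell+2}(b)$ at the start. Call the trial \emph{good} if $o\in B_{\ell-2}(b)$ at the end.

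\emph{If the last trial is good}, let $\nu_0$ be the net duration of a surviving zigzag of $\ell-2$ links from $b$ to $o$. Consider a vertex $v$ that is still within two links of $b$. At the start of the trial, $B_{\ell-2}(b)\subseteq B_\ell(v)\subseteq B_{\ell+2}(b)$, so the owner of $v$ is $o$. Thus $v$ has a route through $b$. It follows that every ancestor of $b$ has the label $\nu_0-h(b)$. The stretch therefore still conforms, and the new level of $b$ is $\nu_0$. If $e=(b,a)$ is the next edge of $P^*$, then every ancestor of $a$ has the label $\nu_0-|e|-h(a)$. The new level of $a$ is $\nu_0-|e|$, so $e$ now conforms too.

\emph{If the last trial is not good}, we use the fact that the sets of ancestor labels increase along the stretch. Their first element changes at most $\sum_{i=2}^M1/i\le\ln M$ times in expectation. The stretch and the next edge therefore contribute at most $1+\ln M$ nonconforming edges in expectation.

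It remains to bound the probability that the last trial is not good. Let $B=B_{\ell-2}(b)$ at the start of a trial. Call a vertex of $B$ \emph{early} if, at some lower threshold, it has left this ball while more than $(1-\zeta)|B|$ vertices remain. The balls at different thresholds are nested, so at most $\zeta|B|$ vertices are early. This set does not depend on the random order of the trial, and $o$ is uniform in $B_{\ell+2}(b)$. A trial that is not good falls into one of three cases.
\begin{enumerate}
\item $o\notin B$. This has probability at most
\[
\frac1\Lambda\sum_{\ell=2}^{\Lambda+1}\ln\frac{|B_{\ell+2}(b)|}{|B_{\ell-2}(b)|}\le\frac{4\ln M}{\Lambda}\le\zeta.
\]
\item $o$ is early. This has probability at most $\zeta$.
\item The ball shrinks to at most $(1-\zeta)|B|$ vertices during the trial. Each of the $\Lambda$ possible balls can do so at most $(\ln M)/\zeta$ times in a sequence of $R$ trials. The index of the last trial is uniform and independent of that sequence, so this case has probability at most $\Lambda\ln M/(\zeta R)\le\zeta$.
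\end{enumerate}
The expected contribution of each stretch is thus at most $3\zeta(1+\ln M)=1/10$, as claimed.

After $\lceil\log_{10}(10M)\rceil$ phases, the expected number of nonconforming edges of $P^*$ is at most $1/10+1/9$. With probability at least $1/2$ there are none. The best conforming $s$--$t$ path $P$ then has $f_P(\lambda^*)=\lambda^*$. We solve $f_P(\lambda)=\lambda$ and check that $\lambda\ge y_t$ and $g(\lambda)=0$. If there is no such path or the check fails, we start again. A phase changes $\|h\|_\infty$ to at most $2\|h\|_\infty+(\Lambda+1)M$, so the levels remain polynomially bounded.
\end{proof}

\subsection{Propagating from a Root}\label{root}

We return to an edge set $E$ of the MDP and build a network from partial solutions.

\begin{definition}
A \emph{partial solver} of rate $p$ takes $E$ and returns a random set $F\subseteq E$ and a lower bound feasible on $E\setminus F$, with $\Pr[e\in F]\le p$ for every $e$.

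A \emph{stage} is a pair $(E',y)$, where $E'\subseteq E$ and $y$ is a lower bound feasible on $E'$. It maps a vector $z\ge y$ to $\Cl_{E'}(\mathcal Uz)$. A \emph{sweep} $A$ applies stages $(E_1,y^1),\dots,(E_k,y^k)$ in order. It \emph{covers} a walk if the walk can be written as $W_k\cdots W_1$, where $W_i$ is a possibly empty walk in $E_i$ followed by at most one more edge.
\end{definition}

On vectors above all the $y^i$, a sweep takes time $\Ot(km)$, never decreases an entry, and maps lower bounds to lower bounds. If it covers a walk $W$ from $u$ to $v$, then it covers every subwalk of $W$, and
\begin{equation}\label{cover}
(Az)_u\ge f_W(z_v).
\end{equation}

To draw a \emph{random sweep for length $\ell$}, run the partial solver $\lceil\log_2(32m)\rceil$ times independently. Repeat each resulting stage $(E\setminus F,y)$ consecutively $\lfloor2p\ell\rfloor+1$ times. By Markov's inequality, a fixed walk of at most $\ell$ edges has at most $2p\ell$ steps in $F$ with probability at least $1/2$. So the sweep fails to cover it with probability at most $1/(32m)$.

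For a nonempty closed walk $W$, put $\Gamma_W(\lambda)=\lambda-f_W(\lambda)$. This function is affine, with slope between $\kappa$ and $|W|\kappa$.

\begin{theorem}\label{rooted}
Suppose we are given a state $q$ with an outgoing edge, a sweep $A$ of $k\ge1$ stages, and one more stage $(Z,y^Z)$. In expected time $\Ot(km)$ we can compute a lower bound $x$ and a number $\lambda\le x_q$ with the following properties. The vector $x$ lies above the vectors of all the stages and is feasible on $Z$. For every nonempty closed walk $W$ from $q$ covered by $A$,
\[
\Gamma_W(\lambda)\ge0\qquad\text{and}\qquad\sigma_x(e)\ge-\gamma^{-|W|}\,\Gamma_W(\lambda)\quad\text{for all }e\in W.
\]
\end{theorem}

\begin{proof}
Let $z$ be the maximum of the vectors of all the stages. For $\lambda\ge z_q$, let $z^\lambda$ be $z$ with its entry at $q$ raised to $\lambda$. Let $x^\lambda$ be the result of applying $A$ and then $(Z,y^Z)$ to $z^\lambda$. Define
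\[
\Phi(\lambda)=\max_{e=(q,v)\in E}f_e\big((Ax^\lambda)_v\big).
\]
We first find $\lambda\in[z_q,V_q]$ with $\Phi(\lambda)\le\lambda$. Let $\lambda_0=\max\{z_q,\Phi(z_q)\}\le V_q$. If $\Phi(\lambda_0)\le\lambda_0$, take $\lambda=\lambda_0$.

Otherwise we unroll the $2k+1$ stages in $\Phi$ into a network. It has a vertex $(v,i)$ for each state $v$ and each $0\le i\le2k+1$, together with $s$ and $t$. Its edges are as follows.
\begin{itemize}
\item For $i\ge1$, each edge $(u,v)$ of the $i$th stage has a copy from $(u,i)$ to $(v,i)$, and each edge $(u,v)\in E$ has a copy from $(u,i)$ to $(v,i-1)$.
\item For $i\ge1$, an edge of reward $0$ and duration $0$ leads from $(v,i)$ to $(v,i-1)$.
\item Each edge $(q,v)\in E$ has a copy from $s$ to $(v,2k+1)$.
\item An edge of duration $0$ leads from $(v,0)$ to $t$. Its reward is $0$ if $v=q$, and $z_v-\lambda_0$ otherwise.
\end{itemize}
The values computed while evaluating $\Phi(\lambda_0)$, with $\lambda_0$ at $t$, form a feasible vector with paths of zero slack to $t$. So this is a network of size $O(km)$, and Theorem~\ref{param} gives its number $\lambda^*>\lambda_0$.

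By construction, $\Phi(\lambda)$ is the maximum of $f_P(z^\lambda_v)$ over paths $P$ from $s$ to vertices $(v,0)$. For $v\ne q$ such a term is at most $\Phi(z_q)\le\lambda_0$. For $v=q$ and $\lambda=\lambda^*$ it is at most $\lambda^*$. Hence $\Phi(\lambda^*)\le\lambda^*$.

An $s$--$t$ path through $(v,0)$ with $v\ne q$ maps $\lambda_0$ to at most $\lambda_0$ and has slope below $1$, so it cannot fix $\lambda^*$. Thus $P^*$ passes through $(q,0)$ and projects to a nonempty closed walk $W^*$ from $q$ with $\Gamma_{W^*}(\lambda^*)=0$. Since $\Gamma_{W^*}(V_q)\ge0$, we have $\lambda^*\le V_q$. Take $\lambda=\lambda^*$.

Return $\lambda$ and the lower bound $x=x^\lambda$. Let $W=QeP$ be a covered closed walk from $q$, with $e=(u,v)$. Applying \eqref{cover} to each of the two uses of $A$ gives
\[
x_u\ge f_{eP}(\lambda),\qquad f_{Qe}(x_v)\le\Phi(\lambda)\le\lambda.
\]
Therefore $-\gamma^{|Q|}\sigma_x(e)\le f_{Qe}(x_v)-f_W(\lambda)\le\Gamma_W(\lambda)$. Taking $e$ to be the last edge gives $f_W(\lambda)\le f_W(x_q)\le\lambda$, so $\Gamma_W(\lambda)\ge0$. The stated bound on $\sigma_x(e)$ follows because $|Q|\le|W|$.
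\end{proof}

\subsection{Breaking the Core}\label{core}

Fix an integer $D\ge1$ and a number $0<\varepsilon\le1/4$, and put $\ell=2D+1$. In this subsection $\Ot$ also hides powers of $\log D$.

\begin{definition}
A \emph{core} of $T\subseteq E$ is a set $X$ of states such that more than $(1-\varepsilon)m$ edges of $T$ have both ends in $X$, and every state of $X$ reaches every other along at most $D$ edges of $T$.
\end{definition}

\begin{theorem}\label{jump}
We can compute a lower bound $x$ such that, with probability at least $1/2$, either $\viol(x)=0$ or $T(x)$ has no core. The computation uses $O(\log(2m))$ calls on $E$ to a partial solver of rate $p$, one exact solution of a set of fewer than $\varepsilon m$ edges, and $\Ot((1+pD)m)$ further expected time.
\end{theorem}

\begin{proof}
The procedure is as follows.
\begin{enumerate}
\item Let $q$ be the tail of a uniformly random edge. Draw a random sweep $A_1$ for length $\ell$. Apply Theorem~\ref{rooted} with the extra stage $(\emptyset,0)$ to get $x^1$ and $\lambda_1$.
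\item Find the least $\theta$ such that more than $(1-\varepsilon)m$ edges lie on closed walks from $q$ that have at most $\ell$ edges, all with $\sigma_{x^1}\le\theta$. This takes a binary search over the slacks, with two breadth-first searches per step. Let $Z$ consist of the remaining edges, or put $Z=\emptyset$ if there is no such $\theta$. Compute $V^Z$ exactly.
\item Draw a fresh random sweep $A_2$ for length $\ell$. Apply Theorem~\ref{rooted} to $q$, $A_2$ and $(Z,V^Z)$ to get $x^2$ and $\lambda_2$.
\item If $\kappa\ge1/(6\ell)$, apply $A_2$ to $x^2$ three times.
\item Apply Theorem~\ref{halve} $\lceil\log_2(40n^3\ell^4)\rceil$ times, and return the result $x$.
\end{enumerate}
The result is always a lower bound. If $E$ has no core, neither does $T(x)$. Otherwise let $\delta\ge0$ be the least number such that $\{e:\sigma_V(e)\le\delta\}$ has a core $X$. Let $K$ be the set of edges with both ends in $X$ and $\sigma_V\le\delta$.

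With probability at least $3/4$ we have $q\in X$. In that case, fix for each edge of $K$ a closed walk from $q$ through it that has at most $\ell$ edges, all with $\sigma_V\le\delta$. Assume that $A_1$ covers these walks. For each such walk $W$, equation \eqref{telescope} and Theorem~\ref{rooted} give
\[
0\le\Gamma_W(\lambda_1)\le\Gamma_W(x^1_q)\le\Gamma_W(V_q)\le\ell\delta.
\]
In particular,
\begin{equation}\label{pin}
V_q-x^1_q\le\ell\delta/\kappa.
\end{equation}
By Theorem~\ref{rooted}, each edge of $W$ has $\sigma_{x^1}\ge-\ell\gamma^{-\ell}\delta$. The discounted sum of these slacks is $\Gamma_W(x^1_q)\le\ell\delta$, so each of them is at most $\ell^2\gamma^{-2\ell}\delta$. Hence $\theta$ exists and $\theta\le\ell^2\gamma^{-2\ell}\delta$.

For each $e\notin Z$, fix a closed walk $W_e$ through $e$ as in step 2. From each state, also fix a walk that follows an optimal policy for $\ell$ steps, or until it reaches a state with no outgoing edge. All these walks are determined before $A_2$ is drawn. Assume that $A_2$ covers them. The assumptions made so far fail with total probability at most $1/4+(2m+n)/(32m)<1/2$.

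Since $\lambda_2\le V_q$ and $\Gamma_{W_e}$ has slope at most $\ell\kappa$, equation \eqref{pin} gives
\[
\Gamma_{W_e}(\lambda_2)\le\Gamma_{W_e}(x^1_q)+\ell\kappa\cdot\frac{\ell\delta}{\kappa}\le2\ell^3\gamma^{-2\ell}\delta.
\]
The vector $x^2$ is feasible on $Z$, so Theorem~\ref{rooted} gives $\viol(x^2)\le2\ell^3\gamma^{-3\ell}\delta$.

If $\kappa<1/(6\ell)$, then $\gamma^{3\ell}>1/2$, and the violation is at most $4\ell^3\delta$. Otherwise, by \eqref{cover} on the optimal walks, each application of $A_2$ multiplies the distance to $V$ by at most $\gamma^\ell$. Here we use that every lower bound equals $V$ at a state with no outgoing edge. By \eqref{error}, step 4 multiplies the violation by at most $\gamma^{3\ell}/\kappa\le6\ell\gamma^{3\ell}$. In both cases the violation after step 4 is at most $12\ell^4\delta$. Thus $\eta=\viol(x)$ satisfies $3n^3\eta\le0.9\,\delta$.

Suppose $\eta>0$, so that $3n^3\eta<\delta$. By \eqref{error} and \eqref{cyclesum}, the slacks under $V$ on a simple cycle of $T(x)$ sum to at most $2n^3\eta+n\eta\le3n^3\eta$. They are nonnegative, so each is at most $3n^3\eta$. All edges used in the definition of a core lie on cycles. A core of $T(x)$ would therefore be a core of $\{e:\sigma_V(e)\le3n^3\eta\}$, contrary to the choice of $\delta$.
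\end{proof}

The procedure never learns $\delta$. It reaches that scale at the same cost however small $\delta$ is.

\subsection{Solving the MDP}\label{solve}

\begin{lemma}\label{boost}
Let $D\le N^{O(1)}$. Suppose a partial solver of rate $p$ takes expected time at most $c$ per edge on sets of at most $N$ edges. Suppose also that sets of at most $\varepsilon N$ edges can be solved exactly in expected time at most $\bar c$ per edge. Then sets of at most $N$ edges have a partial solver of rate $\Ot(1/(\varepsilon D))$ whose expected time per edge is
\[
\Ot\big(\varepsilon^{-1}(c+1+pD)+\bar c\,\big).
\]
If $D\ge2N$, it always returns $F=\emptyset$. Here $\Ot$ hides powers of $\log N$.
\end{lemma}

\begin{proof}
On a nonempty set $E$, compute $x$ by Theorem~\ref{jump}. If $\viol(x)=0$, accept and return $(\emptyset,x)$. Otherwise apply Theorem~\ref{bnw}(b) to $T(x)$, with unit weights and $\Delta=D$, to get a set $F_0$. If $D\ge n$, take $F_0=\emptyset$ instead, which also meets the diameter bound. Let $E_1,E_2,\dots$ be the nonempty edge sets of the strongly connected components of $T(x)\setminus F_0$. Accept if each has at most $(1-\varepsilon)m$ edges, and otherwise start again.

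A larger component would be a core of $T(x)$, so an attempt is accepted with probability at least $1/2$. A given edge lies in $F_0$ with probability at most $2\rho/D$ in one attempt, and hence at most $4\rho/D$ in the accepted attempt.

Recurse on each $E_i$ to get $(F_i,y^i)$, and let $F=F_0\cup F_1\cup\cdots$. The components have disjoint sets of states, and $y^i\le V^{E_i}\le V^E$. So the $y^i$, extended by zero, form one lower bound for $E$. It is feasible on every cycle of $T(x)\setminus F$. Lemma~\ref{glue} now gives a lower bound feasible on $E\setminus F$.

Each edge belongs to at most $1+\varepsilon^{-1}\ln N$ sets of the recursion, which gives the rate. Apart from its recursive calls, a set costs $\Ot(c+1+pD+\varepsilon\bar c)$ per edge in expectation, which gives the time. If $D\ge2N$, then $D\ge n$ in every call, and no edge is removed.
\end{proof}

\begin{theorem}\label{main}
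A Las Vegas algorithm computes the exact optimal value function and an optimal policy of any deterministic MDP with $m$ state-action pairs, real rewards and discount factor $\gamma\in(0,1)$ in $m^{1+o(1)}$ expected time. The bound is independent of the rewards and of $\gamma$, and the algorithm is strongly polynomial.
\end{theorem}

\begin{proof}
Fix an integer $k\ge2$ and put $\alpha=1/k$. We show by induction on $N$ that any set of $N$ edges can be solved in expected time at most $CN^{1+5\alpha}$, where $C=C(k)\ge1$. For $N$ below a constant $N_0(k)$, enumerate all policies, and choose $C$ to cover this case.

For larger $N$, start from the partial solver of rate $p_0=1$ that returns $(E,0)$. Apply Lemma~\ref{boost} for $j=1,\dots,k$ with
\[
D_j=2\lceil N^{j\alpha}\rceil,\qquad\varepsilon_j=1/\lceil N^{\alpha^j}\rceil,
\]
using the induction hypothesis for the exact solutions. We take $N_0$ large enough that every $\varepsilon_j\le1/4$. Since $D_k=2N$, the last solver returns a lower bound feasible on all of $E$, and this is $V^E$.

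Let $p_j$ and $c_j$ be the rate and the expected time per edge of the $j$th solver. Then $c_0=O(1)$ and $p_{j-1}D_j=\Ot(N^{2\alpha})$, so
\[
c_j\le\Ot\Big(N^{\alpha^j}\big(c_{j-1}+N^{2\alpha}\big)+CN^{5\alpha-5\alpha^{j+1}}\Big).
\]
We have $\sum_{i>j}\alpha^i\le2\alpha^{j+1}$ for all $j\ge0$. Unrolling the recurrence therefore gives
\[
c_k\le(\log N)^{O(k)}\Big(N^{4\alpha}+CN^{5\alpha-3\alpha^{k+1}}\Big).
\]
This is at most $CN^{5\alpha}$ once $N_0(k)$ is large enough, independently of $C$. The induction is complete. The constant $C(k)$ is computable, so letting $k$ grow slowly enough with the input size gives one algorithm with expected time $m^{1+o(1)}$. An optimal policy chooses an edge of zero slack at every state.

Finally, consider rational input. The algorithm never multiplies or divides two numbers that depend on the rewards. The change of units in Theorem~\ref{halve} is only notation, and every rounding that is carried out is a binary search over a polynomial range. Such numbers are only added, subtracted, compared, and multiplied or divided by coefficients. Each coefficient is a polynomially bounded integer, or $\gamma^i$ or $1-\gamma^i$ with $i$ polynomially bounded. The input denominators and the coefficients used so far thus supply a common denominator, and each operation adds only polynomially many bits to it and to the numerators. Restarting whenever a run exceeds twice its expected time bound keeps all lengths polynomial.
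\end{proof}

For edge costs $c$, the \emph{discounted distance} from $u$ to $v$ is the infimum of $\sum_i\gamma^ic(e_i)$ over finite walks $e_0e_1\cdots$ from $u$ to $v$. Madani, Thorup and Zwick \cite{mtz} computed all these distances in time $\Ot(n^2\sqrt m)$ and asked whether $\Ot(mn)$ is possible. Karczmarz \cite{karczmarz} reached $\Ot(n^{3/2}m^{3/4})$.

\begin{theorem}\label{apsp}
All discounted distances can be computed exactly in $mn^{1+o(1)}$ expected time.
\end{theorem}

\begin{proof}
Keep only the cheapest of any parallel edges, so that $m\le n^2$. For each target $v$, keep the states that can reach $v$, and use the rewards $-c$. Add an edge of reward $0$ from $v$ to a new state with a loop of reward $0$. An infinite walk that uses this edge has the value of a finite walk to $v$. The value of any other infinite walk is a limit of such values, because each prefix can be extended to $v$ by fewer than $n$ edges. So $-V^*(u)$ is the discounted distance from $u$ to $v$. Apply Theorem~\ref{main} once for each target.
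\end{proof}

\subsection{Dominance and Collected Rewards}

We now return to the questions of \cite{explainable}, using the original rewards. Under a fixed optimal policy, each state leads to one cycle. This cycle takes the place of the dominant peak of \cite{explainable}, and the states that lead to it form its \emph{region of dominance}. We define the \emph{contribution} of an edge at $u$ as the total discounted reward collected on that edge when the agent starts from $u$. The contributions sum to $V^*(u)$. A reward on a state is the special case in which all edges leaving that state have the same reward.

\begin{theorem}\label{explain}
After $m^{1+o(1)}$ expected preprocessing time, we have an optimal policy and a structure of $O(n)$ numbers that answers the following in constant time, for any state $u$ and edge $e$:
\begin{enumerate}
\item which region of dominance contains $u$;
\item whether $r_e$ is collected never, once or infinitely often from $u$;
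\item what the contribution of $e$ at $u$ is.
\end{enumerate}
\end{theorem}

\begin{proof}
Compute $\pi^*$ by Theorem~\ref{main}. Its edges form disjoint cycles with trees directed into them. In time $O(n)$, record for each state its cycle, the root of its tree, its depth and its depth-first search interval. Also record the length of each cycle, the positions of its states, and the powers $\gamma^0,\dots,\gamma^n$. This answers the first query.

An edge not chosen by $\pi^*$ is never used, so let $e$ be the edge chosen at a state $v$. Suppose $v$ is on no cycle. Then $e$ is used once if $u$ lies in the subtree of $v$, and never otherwise. If it is used, its contribution is $\gamma^jr_e$, where $j$ is the difference of the two depths. Suppose instead that $v$ is on a cycle $C$. Then $e$ is used infinitely often if $u$ leads to $C$, and never otherwise. If it is used, its contribution is $\gamma^jr_e/(1-\gamma^{|C|})$, where $j$ is the depth of $u$ plus the distance along $C$ from the root of $u$ to $v$.
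\end{proof}

\section{Conclusion}

Every discounted deterministic MDP can be solved exactly, and its optimal policy traced back to the rewards, in time almost linear in its size. No assumption is needed on the number or signs of the rewards, on the graph, or on how close the discount factor is to $1$.

The exponent is optimal, but the $o(1)$ term in our analysis decays slowly, and we make no claim of practical speed. The algorithm is randomized, and the proof relies on all actions sharing one discount factor. We leave open whether the same bound holds without randomness or with a separate discount factor for each action, and whether it can be lowered to $\Ot(m)$.

\begin{thebibliography}{99}

\bibitem{bellman} R. Bellman. \emph{Dynamic Programming}. Princeton University Press, 1957.

\bibitem{exact} J. R. Bertram, X. Yang, and P. Wei. Fast online exact solutions for deterministic MDPs with sparse rewards. arXiv:1805.02785, 2018.

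\bibitem{memoryless} J. R. Bertram and P. Wei. Memoryless exact solutions for deterministic MDPs with sparse rewards. arXiv:1805.07220, 2018.

\bibitem{explainable} J. R. Bertram and P. Wei. Explainable deterministic MDPs. arXiv:1806.03492, 2018.

\bibitem{mtz} O. Madani, M. Thorup, and U. Zwick. Discounted deterministic Markov decision processes and discounted all-pairs shortest paths. \emph{ACM Transactions on Algorithms}, 6(2), 2010.

\bibitem{karczmarz} A. Karczmarz. Improved strongly polynomial algorithms for deterministic MDPs, 2VPI feasibility, and discounted all-pairs shortest paths. In \emph{SODA}, 2022. arXiv:2110.15070.

\bibitem{gst} A. Graur, A. Sidford, and T.-W. Tu. Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110, 2026.

\bibitem{postye} I. Post and Y. Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. \emph{Mathematics of Operations Research}, 40(4), 2015.

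\bibitem{zhongye} H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.

\bibitem{jkls} S. Jiang, M. Kapralov, L. Li, and A. Sidford. Generalized flow in nearly-linear time on moderately dense graphs. arXiv:2510.17740, 2025.

\bibitem{bnw} A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. In \emph{FOCS}, 2022. arXiv:2203.03456.

\bibitem{fineman} J. T. Fineman. Single-source shortest paths with negative real weights in $\Ot(mn^{8/9})$ time. In \emph{STOC}, 2024.

\bibitem{hllz} I. M. Hair, G. Z. Li, J. Li, and J. Zhang. Bellman-Ford in almost-linear time. arXiv:2607.19346, 2026.

\bibitem{tardos} \'E. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Operations Research}, 34(2), 1986.

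\bibitem{ye} Y. Ye. A new complexity result on solving the Markov decision problem. \emph{Mathematics of Operations Research}, 30(3), 2005.

\bibitem{di} Y. Dinitz and R. Itzhak. Hybrid Bellman--Ford--Dijkstra algorithm. \emph{Journal of Discrete Algorithms}, 42, 2017.

\bibitem{hjs} B. Haeupler, Y. Jiang, and T. Saranurak. Deterministic negative-weight shortest paths in nearly linear time via path covers. arXiv:2511.08551, 2025.

\bibitem{megiddo} N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. \emph{Journal of the ACM}, 30(4), 1983.

\bibitem{ckr} G. C\u{a}linescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In \emph{SODA}, 2001.

\bibitem{cohen} E. Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{Journal of Computer and System Sciences}, 55(3), 1997.

\bibitem{tashma} N. Ta-Shma. A simple proof of the Isolation Lemma. ECCC Report TR15-080, 2015.

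\bibitem{mvv} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1), 1987.

\bibitem{johnson} D. B. Johnson. Efficient algorithms for shortest paths in sparse networks. \emph{Journal of the ACM}, 24(1), 1977.

\end{thebibliography}

\end{document}
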